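# Inertial Primal-Dual Dynamics with Implicit Hessian-Driven Damping under Arbitrary Time Scaling: Exact Stability Criteria in Continuous and Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when inertial primal-dual dynamics for linearly constrained $\mu$-strongly convex problems are stable under *every* time scaling of the dual equation. Let $\alpha$, $\beta$ and $\theta$ be the coefficients of viscous damping, implicit Hessian-driven damping and dual extrapolation. We prove that this happens if and only if $\theta\mu\ge\alpha$ and $\theta\beta(\alpha+\beta\mu)\ge\theta+\beta$. In particular, Hessian-driven damping is indispensable. Under these conditions each multiplier may have its own nonnegative, locally integrable scaling, and the trajectory converges to the solution whenever the scalings have divergent integrals. If either condition fails, a single smooth, positive, periodic scaling causes exponential divergence on a quadratic problem. For the implicit discretization with separate scalings, we obtain the exact criterion at every step size, also for nonsmooth objectives.

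**Keywords** Primal-dual dynamics · Implicit Hessian-driven damping · Time scaling · Absolute stability

**Mathematics Subject Classification** 90C25 · 37N40 · 34D23

## 1 Introduction

Given a convex function $f:\mathbb R^n\to\mathbb R$, a matrix $A\in\mathbb R^{m\times n}$ with rows $A_1,\dots,A_m$, and a vector $b\in\mathbb R^m$, we study the problem
$$\min_x\ f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}$$

Zeng et al. [1] and Boţ and Nguyen [2] solved Problem (1) by primal-dual systems with vanishing damping, and Hulett and Nguyen [3] improved their rates by time scaling. He et al. [4] combined time scaling with a second-order primal and a first-order dual equation. For $\mu$-strongly convex objectives, Zhang et al. [5] recently proved exponential rates and trajectory convergence for a system with inertia in both variables. Their dual scaling $\eta$ is nondecreasing and satisfies $\dot\eta\le\sqrt\mu\,\eta$.

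Implicit Hessian-driven damping evaluates the gradient at $x+\beta\dot x$. It was developed for unconstrained problems in [6, 7], and primal-dual versions with Tikhonov regularization are studied in [8, 9]. Our starting point is the system of Sun, Gao, He and Teo [10]:
$$\begin{cases}\ddot x+2\sqrt\mu\,\dot x+\nabla f(z)+A^\top\lambda=0,\qquad z=x+\beta\dot x,\\ \dot\lambda=\eta(t)\big(A(z+\tfrac1{\sqrt\mu}\dot z)-b\big).\end{cases} \tag{2}$$
They proved $\|x(t)-x^*\|=\mathcal O(\eta(t)^{-1/2})$ when $\eta$ increases to $+\infty$, $\dot\eta\le\frac{\sqrt\mu}2\eta$ and $0\le\beta\le\frac{\sqrt{10}-1}{3\sqrt\mu}$. They also proved a matching result for an implicit algorithm.

In System (2), $\eta$ occurs only in the dual equation, so it sets the speed of the multipliers relative to the primal variable. In a distributed problem it is the intensity of communication, which may oscillate, jump or vanish. The analyses in [3, 4, 5, 10] weight the energy by the scaling and therefore need a bound on $\dot\eta/\eta$. Moreover, the guarantee in [10] is the same with and without Hessian-driven damping. This suggests a question: *can implicit Hessian-driven damping make the system stable however the scaling behaves?*

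To answer it, we free the coefficients and give each multiplier its own scaling:
$$\begin{cases}\ddot x+\alpha\dot x+\nabla f(z)+A^\top\lambda=0, & z=x+\beta\dot x,\\ \dot\lambda_i=\eta_i(t)\,(A_iw-b_i),\quad i=1,\dots,m,\qquad & w=z+\theta\dot z.\end{cases} \tag{3}$$
Here $\alpha,\theta>0$, $\beta\ge0$, and each $\eta_i:[0,\infty)\to[0,\infty)$ is locally integrable. We speak of a *common scaling* when all $\eta_i$ equal one function $\eta$. The answer is the condition
$$\theta\mu\ge\alpha\qquad\text{and}\qquad\theta\beta(\alpha+\beta\mu)\ge\theta+\beta. \tag{C}$$
Our contributions are the following.

- **In continuous time.** Under (C), $x(t)$ converges for all scalings, and we characterize the scalings for which the limit is always the solution (Theorem 3.1). We also give a rate (Theorem 3.2). If (C) fails, even a common, smooth, positive, periodic scaling can cause divergence (Theorem 3.3). System (2) violates (C) for every $\beta$. After its extrapolation coefficient is doubled, it satisfies (C) exactly when $\beta\ge\frac1{2\sqrt\mu}$.
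- **In discrete time.** For each step size $h$, the sign of an explicit quadratic polynomial decides stability under all separate scalings (Theorem 4.1). In particular, if $\mu h^2\ge4$, the algorithm of [10] converges for every $\beta\ge0$ and every nonsummable scaling. The constant $4$ is sharp when separate scalings are allowed.

To our knowledge, no such characterization was known for inertial primal-dual dynamics. Several of our tools have classical origins. Condition (C) is a positive-realness condition, as in the circle and Popov criteria [11], which in general are only sufficient. Our energy is obtained by differentiating the equation, in the spirit of Brayton and Moser [12], and contains a Bregman distance oriented as in Lu and Tang [13]. We treat separate scalings by a local Fejér argument of the kind used by Aharoni and Censor [14]. The counterexamples start from rotating planar trajectories, which are used for the heavy-ball method in [15]. To realize them with one scalar function, we adapt the separation of scales behind the divergent products of projections of Paszkiewicz [16] and Kopecká and Müller [17]; see also [18].

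Section 2 collects notation and lemmas. Sections 3 and 4 treat the dynamics and the algorithm, and Section 5 gives two examples.

## 2 Preliminaries

We assume throughout that $A\ne0$, that $Ax=b$ is solvable, and that $g:=f-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$. Problem (1) then has a unique solution $x^*$. It is the only feasible point at which $\partial f$ meets the range of $A^\top$. We call a set $\mathcal I$ of indices *sufficient* if the equations $A_ix=b_i$, $i\in\mathcal I$, imply $Ax=b$.

Put $p=\theta+\beta$, $q=\theta\beta$, $c=\alpha+\beta\mu$, and
$$\kappa_0=q\mu-1,\qquad\kappa_1=p\mu-c=\theta\mu-\alpha,\qquad\kappa_2=qc-p.$$
Then $p\kappa_0=q\kappa_1+\kappa_2$. Condition (C) says that $\kappa_1,\kappa_2\ge0$, and it implies $\beta>0$ and $\kappa_0\ge0$. For $s\in\mathbb C$, let
$$D(s)=s^2+cs+\mu,\qquad N(s)=qs^2+ps+1,\qquad\Psi(s)=\operatorname{Re}\big[sD(s)\overline{N(s)}\big].$$
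For real $\omega$, expansion gives
$$\Psi(\mathrm i\omega)=\kappa_1\omega^2+\kappa_2\omega^4. \tag{4}$$

**Lemma 2.1.** For every $\bar x\in\mathbb R^n$ there is $\varrho>0$ such that $\|w-\bar x\|\le\varrho$ implies
$$-(A_iw-b_i)\,A_i(w-\bar x)\le(A_iw-b_i)^2,\qquad i=1,\dots,m.$$

*Proof.* If $A_i\bar x=b_i$, the left side is nonpositive. Otherwise the inequality is strict at $w=\bar x$, and so it holds nearby. ∎

The next two lemmas are proved in the Appendix.

**Lemma 2.2.** Let $v_1,\dots,v_J\in\mathbb R^2$, and let $P$ be the orthogonal projection of $\mathbb R^{2+J}$ onto $\Pi=\mathbb R^2\times\{0\}$. For every $\varepsilon>0$ there are a symmetric positive definite matrix $Q$, numbers $a_j>0$ and positive integers $r_j$ such that
$$\Big\|\big(Pe^{-a_jQ}|_\Pi\big)^{r_j}-e^{-v_jv_j^\top}\Big\|<\varepsilon,\qquad j=1,\dots,J.$$

**Lemma 2.3.** Let $M$ and $R$ be square matrices with $R^2=R$, and let $R'=I-R$. For each $t>0$, we have $e^{t(M-\Lambda R)}\to e^{tR'MR'}R'$ as $\Lambda\to+\infty$.

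Whenever we consider System (3), we also assume that $\nabla f$ is $L$-Lipschitz for some $L$. After $\ddot x$ is eliminated from $w$, the system is a Carathéodory equation for $(x,\dot x,\lambda)$ whose global Lipschitz constant is locally integrable in time. Hence each state, prescribed at any time, lies on a unique solution on $[0,\infty)$; compare [10, Theorem 2.1].

Along a solution, write $u=\nabla g(z)$ and $y=A^\top\lambda$. Then
$$\ddot x+c\dot x+\mu x=-u-y,\qquad w=x+p\dot x+q\ddot x. \tag{5}$$
Since $z$ is $C^1$, the function $u$ is locally Lipschitz, and $\ddot x$ and $w$ are locally absolutely continuous. Differentiating (5) gives, almost everywhere,
$$\dot w=F-q\dot y,\qquad F:=-\kappa_0\dot x-\kappa_2\ddot x-q\dot u. \tag{6}$$
Cocoercivity of $\nabla g$ gives
$$\|\dot u\|^2\le L\langle\dot u,\dot z\rangle. \tag{7}$$
Finally, when $\beta>0$, the pair $(z,x)$ solves an exponentially stable linear system with input $w$:
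$$\theta\dot z=w-z,\qquad\beta\dot x=z-x. \tag{8}$$

## 3 The Continuous-Time Dynamics

We begin with an energy whose formula contains neither the scalings nor an optimal multiplier. Its reference point need not be feasible.

**Proposition 3.1.** Assume (C), and let $(x,\lambda)$ solve System (3). For $\bar x\in\mathbb R^n$, put $e=x-\bar x$ and
$$W=\frac{\kappa_2}p\|e+p\dot x\|^2+\frac{q\kappa_1}p\|e\|^2+q\kappa_0\|\dot x\|^2,$$
$$E_{\bar x}=g(\bar x)-g(z)-\langle u,\bar x-z\rangle+\frac1{2q}\big(\|w-\bar x\|^2+W\big).$$
Then $E_{\bar x}\ge\frac1{2q}\|w-\bar x\|^2$ and, almost everywhere,
$$\dot E_{\bar x}=-\kappa_1\|\dot x\|^2-\kappa_2\|\ddot x\|^2-\theta\langle\dot u,\dot z\rangle-\langle\dot y,w-\bar x\rangle. \tag{9}$$

*Proof.* The lower bound follows from (C) and the convexity of $g$. Since $p\kappa_0=q\kappa_1+\kappa_2$, we have
$$W=\kappa_0\|e\|^2+2\kappa_2\langle e,\dot x\rangle+(p\kappa_2+q\kappa_0)\|\dot x\|^2.$$
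Using $w-\bar x=e+p\dot x+q\ddot x$, we obtain
$$\langle w-\bar x,\kappa_0\dot x+\kappa_2\ddot x\rangle=\tfrac12\dot W+q\kappa_1\|\dot x\|^2+q\kappa_2\|\ddot x\|^2.$$
Together with (6), this gives
$$\frac1{2q}\frac d{dt}\big(\|w-\bar x\|^2+W\big)=-\kappa_1\|\dot x\|^2-\kappa_2\|\ddot x\|^2-\langle\dot u+\dot y,w-\bar x\rangle.$$
The remaining part of $E_{\bar x}$ has derivative $\langle\dot u,z-\bar x\rangle$. Adding it and using $w-z=\theta\dot z$ proves (9). ∎

We write $E=E_{x^*}$ and
$$d(t)=\langle\dot y,w-x^*\rangle=\sum_i\eta_i(t)(A_iw-b_i)^2.$$

**Theorem 3.1.** Assume (C), and let $\mathcal I=\{i:\int_0^\infty\eta_i=\infty\}$.

(i) For every solution of System (3) there is a point $\bar x$ such that $x(t)\to\bar x$, $\dot x(t)\to0$ and $A^\top\lambda(t)\to-\nabla f(\bar x)$. Moreover, $A_i\bar x=b_i$ for all $i\in\mathcal I$. For a common scaling, $\lambda(t)$ also converges.

(ii) All solutions satisfy $x(t)\to x^*$ if and only if $\mathcal I$ is sufficient.

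*Proof.* **Step 1: integral estimates.** By (7) and (9), $E$ is nonincreasing, and the functions $d$, $\kappa_1\|\dot x\|^2$, $\kappa_2\|\ddot x\|^2$ and $\|\dot u\|^2$ are integrable. Thus $w$ is bounded, and by (8) so are $z$ and $x$. We claim that
$$\lim_{t\to\infty}\int_t^{t+T}\|F\|=0\qquad\text{for every }T>0. \tag{10}$$
If $\kappa_2=0$, then $\kappa_0=q\kappa_1/p$, so $F\in L^2$ and (10) follows. If $\kappa_2>0$, then $\ddot x\in L^2$, and Taylor's formula gives
$$\|\dot x(t)\|\le\frac2T\sup\|x\|+\int_t^{t+T}\|\ddot x\|.$$
Letting $t\to\infty$ and then $T\to\infty$ shows that $\dot x\to0$. So (10) holds in this case too.

**Step 2: the energy at a cluster point becomes small.** Choose $t_j\to\infty$ such that $w(t_j)$ converges to some $\bar x$, and take $\varrho$ from Lemma 2.1. As long as $\|w-\bar x\|\le\varrho$, we have $-\langle\dot y,w-\bar x\rangle\le d$. Then (6) and (9) give
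$$\frac d{dt}\tfrac12\|w-\bar x\|^2\le\varrho\|F\|+qd,\qquad\dot E_{\bar x}\le d. \tag{11}$$
Fix $T>0$. The quantity
$$\tfrac12\|w(t_j)-\bar x\|^2+\int_{t_j}^{t_j+T}(\varrho\|F\|+qd)$$
tends to zero. Once it is below $\varrho^2/2$, the first inequality in (11) prevents $w$ from leaving the ball during $[t_j,t_j+T]$. It follows that $w\to\bar x$ uniformly on these intervals. By (8), there are $C,\nu>0$, independent of $T$, such that
$$\limsup_{j\to\infty}\big(\|z(t_j+T)-\bar x\|+\|x(t_j+T)-\bar x\|\big)\le Ce^{-\nu T}.$$
A diagonal choice gives times $t_j'\to\infty$ along which $x$, $z$ and $w$ all tend to $\bar x$. Hence $E_{\bar x}(t_j')\to0$.

**Step 3: convergence.** The numbers $\varepsilon_j=E_{\bar x}(t_j')+\int_{t_j'}^\infty d$ tend to zero. Once $2q\varepsilon_j<\varrho^2$, the second inequality in (11) and the bound $\|w-\bar x\|^2\le2qE_{\bar x}$ keep $w$ in the ball for all $t\ge t_j'$. Thus $E_{\bar x}\le\varepsilon_j$ on $[t_j',\infty)$, and $w(t)\to\bar x$.

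By (8), $z,x\to\bar x$ and $\dot z,\dot x\to0$. Hence $\ddot x=(\dot z-\dot x)/\beta\to0$, and the primal equation gives $A^\top\lambda\to-\nabla f(\bar x)$. Since $d$ is integrable, $A_i\bar x=b_i$ for $i\in\mathcal I$. For a common scaling, $\lambda(t)-\lambda(0)$ lies in the range of $A$, where $A^\top$ is injective. So $\lambda(t)$ converges, and (i) is proved.

**Step 4: identification of the limit.** If $\mathcal I$ is sufficient, then $\bar x$ is feasible and $\nabla f(\bar x)$ lies in the range of $A^\top$. Therefore $\bar x=x^*$.

Otherwise, take an infeasible point $\hat x$ that satisfies the constraints in $\mathcal I$. Now let $\bar x$ be the minimizer of $f$ on $\{x:Ax=A\hat x\}$. Then $\bar x\ne x^*$, and $\nabla f(\bar x)=-A^\top\bar\lambda$ for some $\bar\lambda$. Consider the solution with state $(\bar x,0,\bar\lambda)$ at a time $t_1$, so that $E_{\bar x}(t_1)=0$. While $\|w-\bar x\|\le\frac12\|x^*-\bar x\|$, identity (9) gives $\dot E_{\bar x}\le C\sum_{i\notin\mathcal I}\eta_i$, with $C$ independent of $t_1$. The right side is integrable. For large $t_1$, therefore, $w$ never leaves this ball after $t_1$, and the limit of the solution is not $x^*$. ∎

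For a common scaling we can also give a rate. Let $\sigma$ be the smallest positive singular value of $A$, and define
$$\tau_k=\min\Big\{1,\ \sigma^2\int_k^{k+1}\eta\Big\},\qquad\tau(t)=\sum_{0\le k<\lfloor t\rfloor}\tau_k.$$

**Theorem 3.2.** Suppose that both inequalities in (C) are strict. There is $\gamma>0$, depending only on $\alpha,\beta,\theta,\mu,L$, such that every solution of System (3) with a common scaling satisfies
$$|f(x(t))-f(x^*)|+\|Ax(t)-b\|+\|x(t)-x^*\|+\|\dot x(t)\|=\mathcal O\big(e^{-\gamma\tau(t)}\big).$$

*Proof.* Below, $C$ depends only on $\alpha,\beta,\theta,\mu,L$. Let $P_A$ be the orthogonal projection onto the range of $A^\top$, and put $\phi=\|P_A(w-x^*)\|$. The primal equation gives
$$(I-P_A)\big(\nabla f(z)-\nabla f(x^*)\big)=-(I-P_A)(\ddot x+\alpha\dot x).$$
Strong convexity then yields $\mu\|z-x^*\|\le\|\ddot x+\alpha\dot x\|+L\|P_A(z-x^*)\|$. Since $w-z=\theta\dot x+q\ddot x$, we obtain
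$$E\le C\big(\|\dot x\|^2+\|\ddot x\|^2+\phi^2\big). \tag{12}$$
By (6), $\frac d{dt}\frac12\phi^2\le\phi\|F\|-qd$. Hence $\phi(t')\le\phi(t)+\int_t^{t'}\|F\|$ whenever $t\le t'$.

Let $\Delta=E(k)-E(k+2)$. From (7) and (9) we get $\int_k^{k+2}\|F\|\le C\sqrt\Delta$. Since $d\ge\sigma^2\eta\phi^2$, some $t\in[k,k+1]$ satisfies $\tau_k\phi(t)^2\le\Delta$. Since $\kappa_1,\kappa_2>0$, some $t'\in[k+1,k+2]$ satisfies $\|\dot x(t')\|^2+\|\ddot x(t')\|^2\le C\Delta$. Applying (12) at $t'$ gives
$$\tau_kE(k+2)\le\tau_kE(t')\le C\Delta,$$
and therefore $E(k+2)\le e^{-\tau_k/(C+1)}E(k)$. Multiplying these inequalities for $0\le k\le\lfloor t\rfloor-2$ and using the monotonicity of $E$, we find
$$E(t)^2\le E(0)^2e^{-(\tau(t)-1)/(C+1)}.$$
Finally, $W$ is positive definite in $(x-x^*,\dot x)$, and $f$ is Lipschitz on bounded sets. The assertion follows with $\gamma=\frac1{4(C+1)}$. ∎

Thus every periodic scaling with positive mean gives exponential convergence. Even $\eta(t)=(1+t)^{-1/2}$ gives $\mathcal O(e^{-\gamma'\sqrt t})$ for some $\gamma'>0$.

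We next prove that (C) is necessary. A rotating matrix-valued gain destabilizes the system rather easily. The main work is to imitate such a gain by one scalar function.

**Theorem 3.3.** Suppose that (C) fails. Then there are a dimension $n$, a $\mu$-strongly convex quadratic form $f$ on $\mathbb R^n$, an invertible matrix $A$, and a smooth, positive, periodic common scaling such that System (3) with $b=0$ has a solution satisfying
$$\limsup_{t\to\infty}\,t^{-1}\log\|x(t)\|>0.$$

*Proof.* Call a matrix *unstable* if its spectral radius exceeds $1$. This is an open property. For the data in the statement, System (3) is linear, and its monodromy matrix depends continuously on $\eta$ in the $L^1$ norm over one period. An unstable monodromy matrix provides an exponentially growing complex Floquet solution. Its $x$-component is not identically zero, because $A$ is invertible, so its real or imaginary part is as required. It therefore suffices to obtain an unstable monodromy matrix with a nonnegative, piecewise constant $\eta$.

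**The case $\beta=0$.** We use classical parametric resonance. Take $n=1$, $f(x)=\frac\mu2x^2$ and $A=1$. Let $\varphi$ be the periodic function that equals $1$ for a time $\pi/2$ and then $4$ for a time $\pi/4$. Put $\eta(t)=\ell^2\varphi(\ell t)/\theta$. In the time variable $\ell t$, the functions $x$, $v=\dot x$ and $\xi=\lambda/\ell$ satisfy
$$x'=v/\ell,\qquad v'=-\xi-(\alpha v+\mu x)/\ell,\qquad\xi'=\varphi\,(v+x/\theta).$$
In the limit $\ell\to\infty$, the plane $x=0$ is invariant and carries the equation $v''+\varphi v=0$. Over one period, $(v,v')$ moves from $(0,1)$ through $(1,0)$ to $(0,-2)$. The limiting monodromy matrix thus has the eigenvalue $-2$, and any sufficiently large $\ell$ works.

**The case $\beta>0$.** Let $f(x)=\frac\mu2\|x\|^2+\frac12\langle Gx,x\rangle$ with $G\succeq0$, and let $A=Q^{1/2}$ with $Q\succ0$. Then $X=(x,z,w)$ is an invertible linear function of $(x,\dot x,\lambda)$. By (6) and (8), System (3) becomes
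$$\dot X=MX-\big(0,\ 0,\ \beta G(w-z)+q\eta(t)Qw\big). \tag{13}$$
Here $M$ is a $3\times3$ matrix, depending only on $\alpha,\beta,\theta,\mu$, which acts blockwise. We write $[U]=\operatorname{diag}(I,I,U)$. In products, the index increases from right to left.

*Step 1: a rotating gain in the plane.* By (4), $\Psi(\mathrm i\omega)<0$ for some $\omega>0$. Fix $s=\epsilon+\mathrm i\omega$ with $\epsilon>0$ and $\Psi(s)<0$. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$x=e^{st},\qquad z=(1+\beta s)x,\qquad w=N(s)x,\qquad y=-D(s)x.$$
These functions satisfy (5), (6) and (8) with $u=0$. Moreover, $\langle\dot y,w\rangle=-\Psi(s)e^{2\epsilon t}>0$. The real $2\times2$ matrix
$$K(t)=q\,\frac{\dot y\,\dot y^\top}{\langle\dot y,w\rangle}$$
is therefore positive semidefinite of rank one. It is smooth, has period $T=2\pi/\omega$, and satisfies $Kw=q\dot y$. Thus $X$ solves $\dot X=MX-(0,0,K(t)w)$ with $X(T)=e^{\epsilon T}X(0)$. The monodromy matrix of this equation is unstable.

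Write $\frac TJK(\frac{jT}J)=v_jv_j^\top$. By the Lie product formula, the matrix
$$\prod_{j=1}^Je^{(T/J)M}\big[e^{-v_jv_j^\top}\big] \tag{14}$$
tends to that monodromy matrix as $J\to\infty$. Fix $J$ such that (14) is unstable.

*Step 2: one constraint matrix.* Take $n=J+2$ and apply Lemma 2.2. For small $\varepsilon$, the product (14) remains unstable when each $[e^{-v_jv_j^\top}]$ is replaced by $[Pe^{-a_jQ}|_\Pi]^{r_j}$. Fix this $Q$. Instability also persists if we insert $e^{tM}$, with small $t>0$, between the repeated factors. After relabeling, we obtain an unstable finite product
$$\prod_ke^{t_kM}\big[Pe^{-a_kQ}|_\Pi\big],\qquad t_k,a_k>0. \tag{15}$$

*Step 3: the Hessian supplies the projection.* Let $G=\frac\Lambda\beta(I-P)$, and define $R(x,z,w)=(0,0,(I-P)(w-z))$. Then $R^2=R$, and the flow of (13) with $\eta=0$ is $S_\Lambda(t)=e^{t(M-\Lambda R)}$. By Lemma 2.3, it converges to $S(t)=e^{tR'MR'}R'$, where
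$$R'(x,z,w)=\big(x,\ z,\ Pw+(I-P)z\big).$$
The subspace $\Pi^3$ is invariant under $M$ and fixed pointwise by $R'$. Hence $S(t)[e^{-aQ}]$ maps $\Pi^3$ into itself and acts there as $e^{tM}[Pe^{-aQ}|_\Pi]$. So (15) is the restriction of $\prod_kS(t_k)[e^{-a_kQ}]$ to an invariant subspace, and the latter product is unstable. We can therefore fix $\Lambda$ such that
$$\prod_kS_\Lambda(t_k)\big[e^{-a_kQ}\big] \tag{16}$$
is unstable.

*Step 4: pulses.* Consider the flow of (13) over a time $\varepsilon'$ with $\eta=a_k/(q\varepsilon')$. It tends to $[e^{-a_kQ}]$ as $\varepsilon'\to0$. Let $\eta$ consist of these pulses, each followed by a pause of length $t_k$, and repeat the pattern periodically. The monodromy matrix tends to (16), so it is unstable for small $\varepsilon'$. ∎

Theorems 3.1 and 3.3 together answer our question.

**Corollary 3.1.** Fix $\alpha,\theta,\mu>0$ and $\beta\ge0$. The following statements are equivalent.

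(i) Condition (C) holds.

(ii) For every problem with a smooth $\mu$-strongly convex objective as in Section 2, and all scalings with divergent integrals, every solution of System (3) satisfies $x(t)\to x^*$.

(iii) For every such problem with a quadratic objective, and every smooth, positive, periodic common scaling, every primal trajectory is bounded.

**Remark 3.1.** System (2) has $\theta\mu=\sqrt\mu<\alpha$. Hence the hypotheses on $\eta$ in [10] cannot simply be deleted, whatever the value of $\beta$. Two changes of tuning allow them to be replaced by $\int_0^\infty\eta=\infty$.

- For $\alpha=2\sqrt\mu$ and $\theta=2/\sqrt\mu$, condition (C) is equivalent to $\beta\ge\frac1{2\sqrt\mu}$.
- If System (2) is run with a constant $\mu_0$ in place of $\mu$, condition (C) is equivalent to $\mu_0\le\mu/2$ and $\mu\beta^2+\sqrt{\mu_0}\,\beta\ge1$.

## 4 The Inertial Primal-Dual Algorithm

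In this section $f:\mathbb R^n\to\mathbb R$ need not be differentiable. Fix $h>0$, and write $\delta x_k=(x_k-x_{k-1})/h$, $z_k=x_k+\beta\delta x_k$ and $w_k=z_k+\theta\delta z_k$. The implicit discretization of System (3) is
$$\begin{cases}0\in\delta^2x_k+\alpha\delta x_k+\partial f(z_k)+A^\top\lambda_k,\\ \lambda_{i,k}=\lambda_{i,k-1}+\eta_{i,k}(A_iw_k-b_i).\end{cases} \tag{17}$$

> **Algorithm 1.** Choose $x_{-1},x_0\in\mathbb R^n$ and $\lambda_0\in\mathbb R^m$. For $k=1,2,\dots$:
>
> **Step 1.** Choose $\eta_{i,k}\ge0$ for each $i$, and set $\hat x_k=x_{k-1}+\frac{h+\beta}{1+\alpha h}\delta x_{k-1}$.
>
> **Step 2.** Let $z_k$ be the minimizer over $z$ of
> $$f(z)+\langle\lambda_{k-1},Az\rangle+\frac{1+\alpha h}{2h(h+\beta)}\|z-\hat x_k\|^2+\frac h{2(h+\theta)}\sum_i\eta_{i,k}\Big(A_i\big(z+\tfrac\theta h(z-z_{k-1})\big)-b_i\Big)^2.$$
>
> **Step 3.** Set $x_k=\frac{hz_k+\beta x_{k-1}}{h+\beta}$, and update $\lambda_k$ by (17).

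The optimality condition in Step 2 is the first line of (17), so Algorithm 1 is equivalent to (17). The algorithm of [10] is the case $\alpha=2\sqrt\mu$, $\theta=1/\sqrt\mu$ with a common scaling. There, $h$ is denoted by $\sqrt s$, and $\beta/h$ by $\beta$.

Let $|\zeta|=1$ and $s=(1-\zeta^{-1})/h$. Then $r=|s|^2=(2-\zeta-\zeta^{-1})/h^2$ ranges over $[0,4/h^2]$, and
$$\operatorname{Re}s=\frac{hr}2,\qquad\operatorname{Re}s^2=\frac{h^2r^2}2-r,\qquad\operatorname{Re}s^3=\frac{h^3r^3-3hr^2}2.$$
Substitution gives $\Psi(s)=r\,\pi_h(r)$, where
$$\pi_h(r)=\kappa_1+\frac{\mu h}2+\Big(\kappa_2+\frac h2\big(c(h+p)+q\mu-3\big)\Big)r+\frac h2(h+\theta)(h+\beta)\,r^2. \tag{18}$$
For any sequence $(x_k)$, put $\chi_k=\delta^2x_k+c\,\delta x_k+\mu x_k$. As a recursion for $x_k$ with input $\chi_k$, this is exponentially stable. Indeed, its characteristic roots are $(1-hs_\pm)^{-1}$, where the roots $s_\pm$ of $D$ have negative real parts.

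The next result is an elementary instance of the Kalman–Yakubovich–Popov lemma.

**Proposition 4.1.** Suppose that $\pi_h\ge0$ on $[0,4/h^2]$. There are a real polynomial $\psi(\zeta)=\psi_0+\psi_1\zeta+\psi_2\zeta^2$, with $|\psi(\zeta)|^2=\pi_h(r)/h$ on the unit circle, and a quadratic form $V$ with the following property. For any sequence $(x_k)$, put $V_k=V(x_k,x_{k-1},x_{k-2})$ and $\rho_k=\sum_{j=0}^2\psi_j(x_{k-j}-x_{k-j-1})$. Then
$$\langle w_k,\chi_k-\chi_{k-1}\rangle=V_k-V_{k-1}+\|\rho_k\|^2,\qquad V_k\ge\frac1{2\mu}\|\chi_k\|^2. \tag{19}$$

*Proof.* By the Fejér–Riesz theorem, a nonnegative cosine polynomial of degree two is the squared modulus of a real polynomial of degree two. This gives $\psi$. Write
$$\langle w_k,\chi_k-\chi_{k-1}\rangle-\|\rho_k\|^2=\sum_{i,j=0}^3C_{ij}\langle x_{k-i},x_{k-j}\rangle,$$
where $(C_{ij})$ is real, symmetric and independent of the dimension. For the planar sequence $x_k=\zeta^k$ with $|\zeta|=1$, the left side equals $h\Psi(s)-h^2r|\psi(\zeta)|^2=0$. Hence $\sum C_{ij}\zeta^{j-i}=0$ on the unit circle, so each diagonal of $(C_{ij})$ sums to zero. The identity in (19) then holds with
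$$V_k=\sum_{i,j=0}^2\Big(\sum_{l=0}^{\min\{i,j\}}C_{i-l,j-l}\Big)\langle x_{k-i},x_{k-j}\rangle.$$

Apply this identity to $x_k=k\xi$ and compare the terms linear in $k$. This gives $V(\xi,\xi,\xi)=\frac\mu2\|\xi\|^2$. Now take any $x_k,x_{k-1},x_{k-2}$, and continue the sequence so that $\chi_j=\chi_k$ for all $j>k$. Then $x_j\to\chi_k/\mu$, and $V_j$ is nonincreasing by the identity. Hence $V_k\ge\lim_jV_j=\|\chi_k\|^2/(2\mu)$. ∎

**Theorem 4.1.** Consider Algorithm 1.

(i) If $\pi_h\ge0$ on $[0,4/h^2]$, then $(x_k)$ is bounded for all scalings.

(ii) If $\pi_h>0$ on $(0,4/h^2]$, then $(x_k)$ converges for all scalings. The limit is $x^*$ whenever the set $\{i:\sum_k\eta_{i,k}=\infty\}$ is sufficient.

(iii) If $\pi_h$ takes a negative value on $[0,4/h^2]$, then $(x_k)$ can diverge geometrically. This occurs for $f=\frac\mu2\|\cdot\|^2$ on $\mathbb R^2$, with suitable constraints whose multipliers are updated cyclically.

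*Proof.* Put $y_k=A^\top\lambda_k$. By (17), $\chi_k=-u_k-y_k$ for some $u_k\in\partial g(z_k)$.

(i) For $\bar x\in\mathbb R^n$, define
$$B_k=g(\bar x)-g(z_k)-\langle u_k,\bar x-z_k\rangle,\qquad E_k(\bar x)=B_k+V(x_k-\bar x,x_{k-1}-\bar x,x_{k-2}-\bar x).$$
The subgradient inequality at $z_{k-1}$ and the monotonicity of $\partial g$ give, for $k\ge2$,
$$B_k-B_{k-1}\le\langle u_k-u_{k-1},z_k-\bar x\rangle\le\langle u_k-u_{k-1},w_k-\bar x\rangle.$$
Applying (19) to the sequence $x_k-\bar x$, we obtain
$$E_k(\bar x)-E_{k-1}(\bar x)\le-\|\rho_k\|^2-\langle y_k-y_{k-1},w_k-\bar x\rangle,\qquad E_k(\bar x)\ge\frac\mu2\Big\|\frac{\chi_k}\mu-\bar x\Big\|^2. \tag{20}$$
For $\bar x=x^*$, the inner product equals $d_k:=\sum_i\eta_{i,k}(A_iw_k-b_i)^2$. Hence $\sum_k(\|\rho_k\|^2+d_k)<\infty$ and $(\chi_k)$ is bounded. By stability of the recursion, $(x_k)$ is bounded.

(ii) Since $\rho_k\to0$, every pointwise limit of shifts $(x_{k_j+k})_k$ with $k_j\to\infty$ is a bounded two-sided solution of the recursion $\rho_k=0$. The only unimodular root of $(1-\zeta)\psi(\zeta)$ is $1$, so every such solution is constant. By compactness, $x_k-x_{k-1}\to0$. Consequently $z_k$, $w_{k+1}$ and $\chi_k/\mu$ all differ from $x_k$ by $o(1)$.

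Let $\bar x$ be a cluster point of $(x_k)$, and take $\varrho$ from Lemma 2.1. Since $g$ is finite and convex, it is continuous and $(u_k)$ is bounded. Hence $E_k(\bar x)\to0$ along a subsequence.

For all large $k$, the inequality $E_k(\bar x)\le\mu\varrho^2/8$ implies $\|w_{k+1}-\bar x\|\le\varrho$. By (20) and Lemma 2.1, it then implies $E_{k+1}(\bar x)\le E_k(\bar x)+d_{k+1}$. Since $\sum d_k<\infty$, induction from a late term of the subsequence shows that $E_k(\bar x)\to0$. Therefore $x_k\to\bar x$.

Summability of $d_k$ forces $A_i\bar x=b_i$ whenever $\sum_k\eta_{i,k}=\infty$. Any cluster point of $-y_k=u_k+\chi_k$ lies both in $\partial f(\bar x)$ and in the range of $A^\top$. So $\bar x=x^*$ as soon as $\bar x$ is feasible.

(iii) By continuity, there are a nonreal root of unity $\zeta_0$, of order $m$ say, and a number $\epsilon>0$ such that $\Psi(s)<0$ for $\zeta=(1+\epsilon)\zeta_0$ and $s=(1-\zeta^{-1})/h$. In $\mathbb R^2=\mathbb C$, put $x_k=\zeta^k$ and $y_k=-D(s)x_k$. Then $w_k=N(s)x_k$ and
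$$\langle y_k-y_{k-1},w_k\rangle=-h\Psi(s)|\zeta|^{2k}>0.$$
The vectors $v_k=(y_k-y_{k-1})/\langle y_k-y_{k-1},w_k\rangle^{1/2}$ are $m$-periodic, span $\mathbb R^2$, and satisfy $y_k-y_{k-1}=v_kv_k^\top w_k$.

Take $A_i=v_i^\top$ and $b=0$, and choose $\lambda_0$ with $A^\top\lambda_0=y_0$. Let $\eta_{i,k}=1$ if $i\equiv k\pmod m$, and $\eta_{i,k}=0$ otherwise. Then $x_k=\zeta^k$ solves (17). ∎

**Corollary 4.1.**

(i) Condition (C) holds if and only if Algorithm 1 converges to $x^*$ for every $h>0$, every problem and every nonsummable common scaling.

(ii) Let $\alpha=2\sqrt\mu$, $\theta=1/\sqrt\mu$ and $\beta\ge0$. Then Algorithm 1 converges to $x^*$ for every problem and all nonsummable separate scalings if and only if $\mu h^2\ge4$.

*Proof.* (i) Under (C), we have $cp\ge p^2/q\ge4$. So all coefficients in (18) are positive, and Theorem 4.1(ii) applies.

If (C) fails, take the problem and the scaling of Theorem 3.3, with period $T$. For $h=T/J$ and $\eta_{i,k}=h\eta(kh)$, the scheme (17) is the implicit Euler method for that linear system. Its transition matrix over $J$ steps tends to the monodromy matrix, and so it is unstable for large $J$.

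(ii) Here $\pi_h(0)=\mu h/2-\sqrt\mu$, which is negative when $\mu h^2<4$. Suppose that $\mu h^2\ge4$. Then $\pi_h(0)\ge0$, and
$$\kappa_2=\theta(\mu\beta^2+\sqrt\mu\,\beta-1)\ge-\theta\ge-\frac h2,\qquad c(h+p)\ge\alpha(h+\theta)\ge6.$$
So the other two coefficients in (18) are positive. Theorem 4.1 gives both directions. ∎

## 5 Examples

Both examples are analytical.

**Example 5.1 (Distributed optimization with arbitrary link activity).** Each node $i$ of a connected undirected graph holds a $\mu$-strongly convex function $f_i$ with Lipschitz gradient. Impose $x_i=x_j$ on every edge, and give that edge a scaling $\eta_{ij}=\eta_{ji}$. System (3) becomes
$$\ddot x_i+\alpha\dot x_i+\nabla f_i(z_i)+y_i=0,\qquad\dot y_i=\sum_{j\sim i}\eta_{ij}(t)(w_i-w_j),\qquad\sum_iy_i(0)=0.$$
Node $i$ computes $w_i$ from its own state and gradient.

Take $\alpha=2\sqrt\mu$, $\theta=2/\sqrt\mu$ and $\beta\ge\frac1{2\sqrt\mu}$. By Theorem 3.1, all nodes converge to the minimizer of $\sum_if_i$ from every such initial state if and only if the edges with $\int_0^\infty\eta_{ij}=\infty$ connect all nodes. The tuning uses only $\mu$. No bound is needed on the weights or on the length of the interruptions.

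This connectivity condition is the one known for plain consensus [19]. For optimization, Wu and Lu [20] proved convergence of a discrete dual gradient method when the edges that occur infinitely often form a connected graph. Their method uses exact local minimization and restricted step sizes.

**Example 5.2 (Decoupled test problems miss the instability).** Consider System (2) with $\mu=1$ and $\frac12\le\beta\le\frac23$, which lies within the range of [10]. Let $b=0$ and $f(x)=\frac12\langle Hx,x\rangle$, where $H\succeq I$ commutes with $A^\top A$. Take a common eigenvector, with eigenvalues $\nu\ge1$ for $H$ and $a\ge0$ for $A^\top A$. In this coordinate, put $\xi=-y/\nu$ and $\varkappa=2-1/\beta\in[0,\frac12]$. Then
$$\dot x=\frac{z-x}\beta,\qquad\dot z=\varkappa(x-z)+\beta\nu(\xi-z),\qquad\dot\xi=-\frac{a\eta}\nu\big(\beta\nu\,\xi+\varkappa x+(1-\varkappa-\beta\nu)z\big).$$
Since $\varkappa+|1-\varkappa-\beta\nu|\le\beta\nu$, the coefficient matrix is diagonally dominant by rows, with nonpositive diagonal. Hence $\max\{|x|,|z|,|\xi|\}$ is nonincreasing for every common scaling.

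Theorem 3.3 nevertheless gives a divergent quadratic problem for the same parameters. In this range, the instability therefore requires a Hessian that does not commute with $A^\top A$, and no analysis of individual modes can detect it.

## 6 Conclusions

Condition (C) characterizes the parameters for which System (3) is stable under every time scaling. The criterion is the same for one smooth periodic scaling as for separate, merely locally integrable scalings of the multipliers. Since it forces $\beta>0$, it identifies a guarantee that implicit Hessian-driven damping provides and that no choice of viscous damping and extrapolation alone can provide.

Two questions remain open. First, the dimension and condition number in Theorem 3.3 depend on the parameters, and we have not determined the stability region when they are bounded in advance. Second, at a fixed step size we have proved the criterion of Theorem 4.1 to be necessary only for separate scalings. A common scaling might allow a larger region.

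## Appendix

*Proof of Lemma 2.2.* Let $\ell$ be a large integer, and put $\tilde v_i=(1-e^{-1})^{-1/2}\ell^{-i/2}v_i$. For large $\ell$, the Gram matrix $\Gamma$ of these vectors satisfies $\Gamma\prec I$. Let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^J$. The vectors
$$\xi_i=\big(\tilde v_i,\ (I-\Gamma)^{1/2}\mathbf e_i\big)\in\mathbb R^{2+J}$$
are orthonormal. Let $Q$ have the eigenvalue $\ell^{2i}$ on $\xi_i$, and the eigenvalue $1$ on the orthogonal complement of all the $\xi_i$. With $a_j=\ell^{-2j}$ and $r_j=\ell^j$, we get
$$r_j\big(I-Pe^{-a_jQ}|_\Pi\big)=\sum_{i=1}^J\ell^{j-i}\,\frac{1-\exp(-\ell^{2(i-j)})}{1-e^{-1}}\,v_iv_i^\top+\mathcal O(\ell^{-j}).$$
The term with $i=j$ equals $v_jv_j^\top$. Since $1-e^{-t}\le\min\{1,t\}$, every other term is $\mathcal O(\ell^{-|i-j|})$. Thus
$$Pe^{-a_jQ}|_\Pi=I-r_j^{-1}\big(v_jv_j^\top+\mathcal O(1/\ell)\big),$$
and its $r_j$-th power tends to $e^{-v_jv_j^\top}$ as $\ell\to\infty$. ∎

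*Proof of Lemma 2.3.* Let $X$ solve $\dot X=(M-\Lambda R)X$, and put $Y=RX$ and $Z=R'X$. Then
$$\dot Y=-\Lambda Y+RM(Y+Z),\qquad\dot Z=R'MR'Z+R'MY.$$
Gronwall's inequality bounds $\|Y\|^2+\|Z\|^2$ on $[0,t]$, uniformly in $\Lambda\ge0$. The first equation then gives $Y(t')=e^{-\Lambda t'}Y(0)+\mathcal O(1/\Lambda)$ on that interval. Hence $Y(t)\to0$ and $\int_0^t\|Y\|\to0$. By the second equation, $Z(t)\to e^{tR'MR'}R'X(0)$. ∎

## References

1. Zeng, X., Lei, J., Chen, J.: Dynamical primal-dual Nesterov accelerated method and its application to network optimization. IEEE Trans. Automat. Control 68 (2023)
2. Boţ, R.I., Nguyen, D.-K.: Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping. J. Differential Equations 303 (2021)
3. Hulett, D.A., Nguyen, D.-K.: Time rescaling of a primal-dual dynamical system with asymptotically vanishing damping. Appl. Math. Optim. 88 (2023)
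4. He, X., Hu, R., Fang, Y.-P.: "Second-order primal" + "first-order dual" dynamical systems with time scaling for linear equality constrained convex optimization problems. IEEE Trans. Automat. Control 67, 4377–4383 (2022)
5. Zhang, Y.-X., Xiao, Y.-B., He, X.: Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems. arXiv:2610.29723
6. Alecsa, C.D., László, S.C., Pinţa, T.: An extension of the second order dynamical system that models Nesterov's convex gradient method. Appl. Math. Optim. 84 (2021)
7. Attouch, H., Fadili, J., Kungurtsev, V.: On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping. arXiv:2106.16159
8. Li, H.-L., Xiao, Y.-B., He, X., Zhao, K.: Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization. arXiv:2610.39144
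9. Ma, Y., Li, H., Xiao, Y.: Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping. arXiv:2611.01538
10. Sun, X., Gao, Z., He, L., Teo, K.L.: Inertial primal-dual dynamics methods featuring implicit Hessian-driven damping for convex optimization problems in continuous and discrete time. arXiv:2608.25519
11. Khalil, H.K.: Nonlinear Systems, 3rd edn. Prentice Hall (2002)
12. Brayton, R.K., Moser, J.K.: A theory of nonlinear networks I. Quart. Appl. Math. 22 (1964)
13. Lu, J., Tang, C.Y.: Zero-gradient-sum algorithms for distributed convex optimization: the continuous-time case. IEEE Trans. Automat. Control 57 (2012)
14. Aharoni, R., Censor, Y.: Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. Linear Algebra Appl. 120 (1989)
15. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
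16. Paszkiewicz, A.: The Amemiya-Ando conjecture falls. arXiv:1203.3354
17. Kopecká, E., Müller, V.: A product of three projections. Studia Math. 223, 175–186 (2014)
18. Kopecká, E., Paszkiewicz, A.: Strange products of projections. arXiv:1508.05029
19. Hendrickx, J.M., Tsitsiklis, J.N.: Convergence of type-symmetric and cut-balanced consensus seeking systems. IEEE Trans. Automat. Control 58 (2013)
20. Wu, X., Lu, J.: Fenchel dual gradient methods for distributed convex optimization over time-varying networks. arXiv:1708.07620
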